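# Independent Sources of Hawkes Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent Hawkes processes with shared impact functions superpose to a Hawkes process. We study the converse problem: which point processes can be an independent source of a stream that is exactly Hawkes? For Poisson streams, Raikov's theorem allows only Poisson sources. For Hawkes streams the answer is governed by the Lee–Yang zeros of the source. Let $X$ be a stationary multi-dimensional process, either with bounded intensity and finite memory or a Hawkes process with exponentially bounded impact functions, under a mild continuity assumption. We prove that $X$ is a source of a subcritical Hawkes process if and only if the zero-free radius $R(X)$ of its generating functional exceeds one. The infimum $a_*$ of the possible branching ratios solves $a_*e^{1-a_*}=1/R(X)$, and exponential kernels without cross-excitation suffice. For example, a Poisson process of rate $\nu$ with unit dead time is a source exactly when $\nu e^{\nu}<1/e$.

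## 1 Introduction

Given independent point processes $X$ and $Y$, an observer who cannot tell their events apart sees only the superposition $N=X+Y$. We call $X$ a *source* of $N$. Xu, Luo, Chen and Carin (2018) showed that Hawkes processes with common impact functions superpose to a Hawkes process with those impact functions. They used this to learn the triggering pattern of individual users from merged data. Such an inference runs from the merged stream back to its sources, which raises two questions. *If a merged stream is exactly Hawkes, what can its sources be?* *How much excitation does the stream need in order to contain a given source?*

With no excitation the answer is classical: every source of a Poisson process is Poisson. We show that any positive amount of excitation changes the picture. Sources can be inhibitory, can have a refractory period, and can have cross-excitation that is absent from the merged stream. There is an obstruction, however, given by the complex zeros of the generating functional of the source. For two broad classes of processes we prove that it is the only obstruction, and that it determines the required branching ratio. All our decompositions are exact identities in law on the whole time axis. We then solve the dead-time model explicitly and show that sufficiently sparse users always satisfy the criterion.

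## 2 Related work

### 2.1 Decomposed point processes

Raikov (1938) proved that independent summands of a Poisson variable are Poisson up to shifts. Other infinitely divisible laws can have factors that are not infinitely divisible (Linnik and Ostrovskii, 1977). Our necessity proof is the classical observation of that theory that a factor of a zero-free generating function is zero-free.

The closest results to our converse are the following. Lindner, Pan and Sato (2018) proved that a law on $\mathbb Z$ is a quotient of two infinitely divisible laws exactly when its characteristic function has no zeros. The same holds on $\mathbb Z^d$ (see Berger, Kutlu and Lindner, 2021). For Gibbs processes with absolutely convergent cluster expansions, Nehring, Poghosyan and Zessin (2013) introduced signed Lévy measures (see also Jansen, 2019). These results exhibit a factor of *some* infinitely divisible law, which is built from the factor itself. Here the target must be a Hawkes process, and we find the sharp threshold for its branching ratio.

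Our proof borrows several ideas. The zeros are those of Yang and Lee (1952), and their absence forces decay of correlations as in Dobrushin and Shlosman (1987). Producing positive coefficients by a high power of a positive series goes back to Poincaré and to Pólya (1928). We compare sampling with and without replacement as in Diaconis and Freedman (1980). Our treatment of nearly rank-one kernels is an elementary form of the avalanche principle (Goldstein and Schlag, 2001).

### 2.2 Hawkes processes

Hawkes processes (Hawkes, 1971) are Poisson cluster processes (Hawkes and Oakes, 1974), so splitting the clusters gives infinitely divisible sources. Recent work studies other hidden structure within prescribed models. Bonnet et al. (2024) study identifiability of a Hawkes process superposed with Poisson noise. Jung and Lee (2026) study spurious cross-excitation caused by common signals. Petrillo (2026) shows that a one-dimensional Hawkes process with a continuous nonzero kernel is a Cox process exactly when the kernel is exponential. To our knowledge, the possible independent sources of a Hawkes process have not been characterized before.

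## 3 Sources of Hawkes Processes

### 3.1 Describing sources by generating functionals

Point processes live on $\mathbb R\times\mathcal D$, where $\mathcal D=\{1,\dots,D\}$. We write $HP(\mu,\Phi)$ for the stationary process with intensity
$$\lambda_d(t)=\mu_d+\sum_{t_i<t}\phi_{dd_i}(t-t_i).$$
Here $\phi_{dd'}\ge0$, and the matrix $\Gamma$ with entries $\gamma_{dd'}=\int\phi_{dd'}$ has spectral radius less than one.

By Hawkes and Oakes (1974), this process is the union of a Poisson process of finite clusters $\mathcal C$. Roots of type $d$ arrive at rate $\mu_d$, and each event $(t,d')$ has type-$d$ children at Poisson rate $\phi_{dd'}(\cdot-t)$. We denote the intensity measure of the clusters by $\Theta$, and expectation for a cluster with root type $d$ by $\mathbb E_d$. A type-$d$ event has $a_d=\sum_{d'}\gamma_{d'd}$ children on average. We call $a(\Phi)=\max_d a_d$ the *branching ratio*.

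We say that $X$ is a *source* of $N$ if $X+Y$ has the law of $N$ for some point process $Y$ independent of $X$. This relation is transitive. For stationary $X$ and complex measurable $h$, put
$$G_X^T(h)=\mathbb E\prod_{x\in X\cap([0,T]\times\mathcal D)}h(x).$$
Let $X[0,T]$ be the total number of events in $[0,T]$. The *zero-free radius* $R(X)$ is the supremum of the numbers $R>1$ such that
$$\sup_{T\ge1}\tfrac1T\log\mathbb E R^{X[0,T]}<\infty
\quad\text{and}\quad G_X^T(h)\ne0\ \text{ for all }T\text{ and all }|h|\le R. \tag{1}$$
If there is no such number, we set $R(X)=1$.

We call a stationary process *regular* if it belongs to one of two classes.

* **(F)** Its intensity $\lambda_d(t)$ is a fixed function of the lags and types of the events in $[t-\tau,t)$, and $\sum_d\lambda_d\le\Lambda$. For each number of events and each choice of their types, this function is continuous at Lebesgue-almost every vector of lags.
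* **(H)** It is a Hawkes process whose impact functions are almost everywhere continuous and bounded by $Ce^{-ct}$ for some $C,c>0$.

Class (F) allows inhibition, hard refractory periods and interactions of any order. Class (H) contains the exponential-kernel model of Xu et al. (2018).

### 3.2 A criterion for sources

The obstruction holds for every stationary process.

**Theorem 3.1.** *If $X$ is a source of $HP(\mu,\Phi)$, then $R(X)>1$. If moreover $a(\Phi)\le a$ with $0<a<1$, then $R(X)\ge e^{a-1}/a$.*

*Proof.* Let $N\sim HP(\mu,\Phi)$, and let $R_*$ be the radius of convergence of $\sum_d\mu_d\mathbb E_dR^{|\mathcal C|}$. By induction on generations, $\mathbb E_dR^{|\mathcal C|}\le g_d$ whenever $g_d\geq 1$ and
$$g_d\ge R\exp\Big(\sum_{d'}\gamma_{d'd}(g_{d'}-1)\Big)\quad\text{for all }d.$$
Choose a vector $v>0$ with $\Gamma^\top v<v$. For small $\varepsilon$, the vector $g=1+\varepsilon v$ works with some $R>1$. If $a(\Phi)\le a<1$, then $g\equiv1/a$ works with $R=e^{a-1}/a$. So it suffices to show that $R(X)\ge R_*$.

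Let $1<R<R_*$ and $|h|\le R$, with $h=1$ outside $[0,T]$. The translates of a cluster that meet $[0,T]$ have measure at most $T|\mathcal C|$. Hence
$$\int\Big|\prod_{\mathcal C}h-1\Big|\,d\Theta\le2T\sum_d\mu_d\mathbb E_d\big[|\mathcal C|R^{|\mathcal C|}\big]<\infty .$$
Since $G_N^T(h)=\exp\int(\prod_{\mathcal C}h-1)\,d\Theta$, the process $N$ satisfies (1). So does $X$, because $X\le X+Y$ and $G_X^TG_Y^T=G_N^T$. ∎

In fact $R(N)=R_*$. Keeping only the clusters inside $[0,T]$ gives
$$\tfrac1T\log\mathbb ER^{N[0,T]}\ge\sum_d\mu_d\mathbb E_d\big[(R^{|\mathcal C|}-1)(1-\operatorname{diam}(\mathcal C)/T)_+\big],$$
which is unbounded in $T$ when $R>R_*$.

Our main result says that regular processes meet no other obstruction.

**Theorem 3.2.** *Let $X$ be regular. Let $\Gamma\ge0$ have spectral radius less than one, and suppose that*
$$\gamma_{dd}\,e^{1-a_d}>1/R(X)\quad\text{for all }d. \tag{2}$$
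*Then for every sufficiently large $\beta$ there is $\mu_0$ such that $X$ is a source of $HP(\mu,\Gamma\beta e^{-\beta t})$ whenever $\min_d\mu_d\ge\mu_0$.*

*Consequently, $X$ is a source of some Hawkes process if and only if $R(X)>1$. In that case the infimum of the branching ratios of these Hawkes processes is the solution $a_*\in[0,1)$ of*
$$a_*e^{1-a_*}=1/R(X).$$

*Proof.* Choose $\rho$ and $R$ with $\max_d(\gamma_{dd}e^{1-a_d})^{-1}<\rho<R<R(X)$. We have $\rho>1$, because $\gamma_{dd}e^{1-a_d}\le a_de^{1-a_d}\le1$. Lemmas 3.3 and 3.4 below show that $X$ is a source of a negative binomial process $B_{\ell,\rho,\kappa}$. Lemma 3.5 shows that this process is a source of the required Hawkes process. The remaining assertions follow by taking $\Gamma=aI$ with $a_*<a<1$ and applying Theorem 3.1. ∎

The lemmas need some notation. In class (F) we rescale time so that $\tau=1$. A *block* is a set $[b,b+1)\times\mathcal D$ with $b\in\mathbb Z$. For $1/\ell\in\mathbb N$, a *cell* is a set $[j\ell,(j+1)\ell)\times\{d\}$. A *field* is an integrable complex function with bounded support. We often list a field block by block, and commas denote concatenation. Let $\bar w$ be the field obtained by averaging $w$ on each cell, and put
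$$\mathcal W_\ell(R)=\{w:\ |\bar w|\le R,\ \overline{|w|}\le7R\}.$$
These fields may be sharply concentrated inside cells, which will let us test densities pointwise.

We attach to $X$ a *partition function* $Z(w)$. It is a power series in $w$ with bounded nonnegative kernels and $Z(0)=1$. For a finite interval $J$ of blocks, $Z(h1_J)/Z(1_J)$ will be the generating functional of a process $X_J$, and $X_J\to X$ in law as $J$ increases to the whole line.

In class (H) we take $Z(w)=\exp\int\prod_{\mathcal C}w\,d\Theta$, summed by cluster size, where $\Theta$ is the cluster measure of $X$. Then $X_J$ consists of the clusters contained in $J$.

In class (F), the successive blocks of $X$ form a Markov chain on the space $\mathcal E$ of finite configurations in one block. Its transition density is the usual likelihood
$$p(\xi,\eta)=\prod_{(t,d)\in\eta}\lambda_d(t)\,\exp\Big(-\sum_d\int_0^1\lambda_d(t)\,dt\Big).$$
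Define a kernel and a complex measure on $\mathcal E$ by
$$k(\xi,\eta)=\frac{p(\xi,\eta)}{\Lambda^{|\eta|}p(\emptyset,\emptyset)},\qquad \pi_w=\sum_{j\ge0}\frac{\Lambda^j}{j!}(w\,dx)^{\otimes j}.$$
The kernel $k$ is bounded, with $k(\cdot,\emptyset)>0$ and $k(\emptyset,\emptyset)=1$. It is almost everywhere continuous; for the exponential factor this follows from Fubini's theorem and dominated convergence. Put
$$Z(\xi|w_1,\dots,w_m|\eta)=\int k(\xi,\xi_1)k(\xi_1,\xi_2)\cdots k(\xi_m,\eta)\prod_{b=1}^m\pi_{w_b}(d\xi_b)$$
and $Z(w)=Z(\emptyset|w|\emptyset)$. A zero block factorizes $Z$, that is, $Z(w,0,w')=Z(w)Z(w')$. Here $X_J$ is the restriction of $X$ to $J$, conditioned on the two neighbouring blocks being empty. It converges to $X$ because $p(\xi,\emptyset)\ge e^{-\Lambda}$ makes the chain uniformly ergodic.

For a bounded field $h$ on $m$ blocks, $Z(h)$ is a positive multiple of $G_X^{m+2}(0,h,0)$. Thus
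$$Z(h)\ne0\quad\text{if }|h|\le R\text{ and }1<R<R(X). \tag{3}$$
In class (F), this is the only property of $R(X)$ that the lemmas use.

**Lemma 3.3.** *Let $X$ be regular and $1<R<R(X)$. There are $\ell$, $C$ and $\theta<1$ such that, on $\mathcal W_\ell(R)$,*
$$Z(w)=\exp\sum_IU_I(w),\qquad|U_I(w)|\le C\theta^{|I|}. \tag{4}$$
*Here $I$ runs over finite intervals of blocks. The function $U_I$ is holomorphic, depends only on $w|_I$, and vanishes if $w$ vanishes on an end block of $I$.*

*Proof.* Steps 1–3 treat class (F), and Step 4 treats class (H).

*Step 1: absence of zeros gives the expansion.* Let $\mathcal W$ be $\{|w|\le R'\}$ or $\mathcal W_\ell(R')$, and suppose that $Z\ne0$ on this convex set. Take the branch with $\log Z(0)=0$. For fields on $m$ blocks, $\operatorname{Re}\log Z\le Cm$. The Borel–Carathéodory inequality for $\zeta\mapsto\log Z(\zeta w)$ then gives $|\log Z|\le C_sm$ on $s\mathcal W$, for each $s<1$.

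Write $L_I=\log Z(w1_I)$, with $L_\emptyset=0$, and set
$$U_{[i,j]}=L_{[i,j]}-L_{[i+1,j]}-L_{[i,j-1]}+L_{[i+1,j-1]}.$$
These terms sum to $\log Z$. By factorization, $U_I$ vanishes when $w$ vanishes on any one block of $I$. Hence $\zeta\mapsto U_I(\zeta w)$ vanishes to order at least $|I|$ at zero. The Schwarz lemma gives $|U_I|\le4C_s|I|s^{|I|}$ on $s^2\mathcal W$.

Since $s$ can be close to one, it remains to prove that for each $R\in(1,R(X))$ some $\ell$ makes $Z$ zero-free on $\mathcal W_\ell(R)$.

*Step 2: long stretches are nearly of rank one.* In this step all fields are bounded by $R$. By (3) and Step 1, they satisfy (4). For $h$ on $m$ blocks this gives
$$|\log Z(h)|\le Cm,\qquad|\log Z(h,h')-\log Z(h)-\log Z(h')|\le C, \tag{5}$$
$$\frac{Z(h',h,h'')Z(h)}{Z(h',h)Z(h,h'')}\longrightarrow1\quad\text{uniformly as }m\to\infty. \tag{6}$$

Let $\sigma_j=Z(\emptyset|R,\dots,R|\cdot)$, with $j\ge0$ constant blocks, and let $\mathcal E_+=\bigcup_j\{\sigma_j>0\}$. This set contains $\emptyset$. Since $\sigma_{j+1}(\eta)=\int\sigma_j(\xi)k(\xi,\eta)\pi_R(d\xi)$, the kernel $k$ vanishes almost everywhere on $\mathcal E_+\times\mathcal E_+^c$. Every $\pi_w$ is absolutely continuous with respect to $\pi_R$, so we may restrict all states to $\mathcal E_+$.

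Put $K_h=Z(\cdot|h|\cdot)/Z(h)$. We claim that
$$K_h=f_h\otimes g_h+E_h,\qquad\|f_h\|_\infty,\|g_h\|_\infty\le C,\qquad\sup_h\|E_h\|_\infty\to0\ \text{ as }m\to\infty, \tag{7}$$
with $C$ independent of $m$ and with essential suprema taken over $\mathcal E_+$.

Regard kernels as operators on $L^2(\mathcal E_+,\pi_R)$, with Hilbert–Schmidt norm $\|\cdot\|_2$. For a one-block field $u$, let $M_u(\xi)=\prod_{x\in\xi}(u(x)/R)$, so that $\pi_u=M_u\pi_R$ and $|M_u|\le1$. The functions $M_u$ have dense linear span, by scaling $u$ and polarizing. Therefore the *left tests* $\sigma_jM_u$ have dense span, and so do the *right tests* $k(\cdot,\emptyset)M_u$. Both families are closed under multiplication by any $M_u$.

For a kernel $Q$, let $[Q]_j$ be the supremum of $|\iint\chi(\xi)Q(\xi,\eta)\chi'(\eta)\,d\pi_R\,d\pi_R|$ over left tests $\chi$ of index at most $j$ and right tests $\chi'$. For each $\varepsilon>0$ there are $j$ and $C_\varepsilon$ such that
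$$\|kM_uQM_{u'}k\|_2\le\varepsilon\|Q\|_2+C_\varepsilon[Q]_j\quad\text{for all }Q,u,u'. \tag{8}$$
To see this, approximate the left copy of $k$ in $\|\cdot\|_2$ by a finite sum $\sum\alpha_i\otimes\chi_i$ with left tests $\chi_i$. Approximate the right copy by a finite sum $\sum\chi_i'\otimes\alpha_i'$ with right tests $\chi'_i$.

Testing $K_h$ gives $Z(h',h,u')/Z(h)$ with $h'=(R,\dots,R,u)$. So $[K_h]_j\le C_j$ by (5). For $\Delta_h=K_h-K_h(\cdot,\emptyset)\otimes K_h(\emptyset,\cdot)$, (5) and (6) give $[\Delta_h]_j\to0$ uniformly as $m\to\infty$, for each fixed $j$. Moreover,
$$K_{(u,h,u')}=\frac{Z(h)}{Z(u,h,u')}\,kM_uK_hM_{u'}k, \tag{9}$$
and the scalar factor is bounded by (5).

With $\varepsilon$ small, (8) and (9) give $\|K_{(u,h,u')}\|_2\le\frac12\|K_h\|_2+C$. Thus $\sup_h\|K_h\|_2<\infty$. Since $\emptyset$ is an atom of mass one, the norms of $K_h(\cdot,\emptyset)$, $K_h(\emptyset,\cdot)$ and $\Delta_h$ are bounded too. Now (8), with arbitrary $\varepsilon$, shows that $\|kM_u\Delta_hM_{u'}k\|_2\to0$ uniformly. Apply (9) twice. The outer copies of the bounded kernel $k$ turn these $L^2$ bounds into $L^\infty$ bounds, which proves (7).

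*Step 3: passing to concentrated fields.* Fix $m$. Let $w\in\mathcal W_\ell(R)$ occupy $m$ blocks, and let $s,s'\in\mathcal W_\ell(R)$ be one-block fields. Uniformly in these fields,
$$\big\|Z(\cdot|w|\cdot)-Z(\cdot|\bar w|\cdot)\big\|_{L^2(\pi_{|s|}\otimes\pi_{|s'|})}\to0\quad\text{as }\ell\to0. \tag{10}$$
Indeed, $w$ and $\bar w$ assign equal mass to each product of cells, with total variation at most that for the constant field $7R$. The difference is therefore at most twice the $\pi_{7R}^{\otimes m}$-integral of the oscillation of $k(\xi,\xi_1)\cdots k(\xi_m,\eta)$ over products of cells in all variables. This bound is constant on products of cells in $(\xi,\eta)$, so its norm can only increase when $\pi_{|s|}$ and $\pi_{|s'|}$ are replaced by $\pi_{7R}$. It tends to zero by almost everywhere continuity and dominated convergence.

Pad any $w\in\mathcal W_\ell(R)$ with zeros to the form $(s_0,w^1,s_1,\dots,w^n,s_n)$, where each $s_i$ has one block and each $w^i$ has $m$ blocks. Let $w^0$ and $w^{n+1}$ consist of $m$ zero blocks. Given $\delta>0$, choose $m$ large and then $\ell$ small. By (5), (7) and (10),
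$$Z(\cdot|w^i|\cdot)/Z(\bar w^i)=f_i\otimes g_i+E_i,$$
where $\|f_i\|_\infty,\|g_i\|_\infty\le C$ and $E_i$ has norm at most $\delta$ in each of the spaces in (10). For $i=0$ and $i=n+1$ we take $f_i=k(\cdot,\emptyset)$, $g_i=k(\emptyset,\cdot)$ and $E_i=0$. Then
$$\frac{Z(w^i,s_i,w^{i+1})}{Z(\bar w^i)Z(\bar w^{i+1})}=f_i(\emptyset)\,g_{i+1}(\emptyset)\int g_if_{i+1}\,d\pi_{s_i}+O(\delta).$$
By (5), and (10) for $2m+1$ blocks, the modulus of the left side is bounded below independently of $m$ once $\ell$ is small. So for small $\delta$ we have $|\int g_if_{i+1}d\pi_{s_i}|\ge c>0$, with $c$ independent of $\delta$.

Fix $\varepsilon_0>0$, independent of $\delta$, such that $\varepsilon_0\|f_{i+1}\|_{L^2(\pi_{|s_i|})}\le c/2$ always holds. We claim that $Z(\emptyset|s_0,w^1,\dots,s_{i-1},w^i|\cdot)$ is a nonzero multiple of $g_i+r_i$ with $\|r_i\|_{L^2(\pi_{|s_i|})}\le\varepsilon_0$. For $i=0$ it equals $g_0$. Applying the next kernel to $g_i+r_i$ gives $g_{i+1}$ times a scalar of modulus at least $c/2$, plus an error $O(\delta)$. This proves the claim when $\delta$ is small. Finally, $Z(w)$ is a nonzero multiple of $\int(g_n+r_n)f_{n+1}\,d\pi_{s_n}\ne0$.

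*Step 4: class (H).* Let $X\sim HP(\nu,\Psi)$. Then $\log Z(w)$ is a sum over finite rooted typed trees, with nonnegative coefficients, of integrals $\int\prod_{\rm edges}\psi\prod_{\rm vertices}w$. Let $U_I$ collect the configurations whose first and last occupied blocks are the end blocks of $I$.

View $\psi(x,y)$ as a function of a parent $x$ and a child $y$, equal to zero at negative lags. Entries of $\Psi$ that vanish almost everywhere are taken to be zero. Let $\psi^-$ and $\omega$ be the infimum and the oscillation of $\psi$ on each pair of cells. Expand every edge as $\psi^-+(\psi-\psi^-)$, and fix the cell of every vertex. A vertex touching no edge of the second kind integrates to a number of modulus at most $R\ell$. Any other vertex contributes at most $7R\ell$. An edge has two ends, so $|U_I(w)|$ is at most the same tree sum with $w\equiv R$ and with $\psi^-+49\omega$ in place of $\psi$.

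Choose $\varepsilon$ with $(1+\varepsilon)R<R(X)$. By dominated convergence, for small $\eta>0$ and $\ell$,
$$\sup_x\int(\psi^-+49\omega)_{dd'}(x,y)\,e^{\eta|y-x|}\,dy\le(1+\varepsilon)\int\psi_{dd'}.$$
The edge lengths of a configuration counted in $U_I$ sum to at least $|I|-2$. Integrating from the leaves to the root gives
$$|U_I(w)|\le|I|\,e^{-\eta(|I|-2)}\sum_d\nu_d\mathbb E_d\big[((1+\varepsilon)R)^{|\mathcal C|}\big].$$
The last sum is finite by the identity $R(N)=R_*$ noted after Theorem 3.1. The tree series converges uniformly, so $U_I$ is holomorphic. ∎

For $\rho>1$ and $\kappa\in\mathbb N$, let $B_{\ell,\rho,\kappa}$ be the process with generating functional
$$\prod_{\text{cells }c}\Big(\frac{1-1/\rho}{1-\bar h_c/\rho}\Big)^{\kappa}.$$
Each cell independently contains a negative binomial number of uniform points.

**Lemma 3.4.** *Suppose that (4) holds on $\mathcal W_\ell(R)$ and $1<\rho<R$. Then $X$ is a source of $B_{\ell,\rho,\kappa}$ for all large $\kappa$.*

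*Proof.* Let $J$ be a finite interval of blocks and $F=1/Z$. For fields on $J$, expand
$$V(w)=F(w)\prod_{c\subset J}(1-\bar w_c/\rho)^{-\kappa}=\sum_{n\ge0}\frac1{n!}\int V_n\,w^{\otimes n}.$$
The kernels $V_n$ are bounded and symmetric. The series converges for $|w|\le1$, since $\zeta\mapsto V(\zeta w)$ is holomorphic for $|\zeta|<\rho$.

We will show that all $V_n\ge0$ almost everywhere once $\kappa$ exceeds a bound independent of $J$. Then $V(h)/V(1_J)$ generates a point process $Y_J$, and the independent sum $X_J+Y_J$ has the law of $B_{\ell,\rho,\kappa}$ restricted to $J$. The processes $Y_J$ are dominated by $B_{\ell,\rho,\kappa}$ and hence tight. Any subsequential limit is the required $Y$.

*Step 1: the coefficients.* It suffices to show that $\int V_n\,p_1\otimes\cdots\otimes p_n>0$ for probability densities $p_i$, each supported in a single cell. Let $S_c$ be the set of indices belonging to cell $c$. Put $n_c=|S_c|$ and $N_c=n_c+\kappa-1$. By the Leibniz rule, the integral equals
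$$\prod_c\frac{\kappa(\kappa+1)\cdots(\kappa+n_c-1)}{(\rho\ell)^{n_c}}\cdot\Big(\bigotimes_c\mathcal L_c\Big)F,$$
where
$$\mathcal L_cf=\sum_{S\subset S_c}\frac{\rho^{|S|}\,\partial_Sf(0)}{N_c(N_c-1)\cdots(N_c-|S|+1)}.$$
Here $\partial_S$ differentiates once in each direction $\ell p_i$, $i\in S$.

*Step 2: each $\mathcal L_c$ is nearly an evaluation.* Fix $r\in(\rho,R)$. On cell $c$ use the parametrization
$$w=z1_c+\sum_{i\in S_c}v_i(\ell p_i-1_c),\qquad(z,v)\in\Omega_c=\{|z|\le r,\ \|v\|_1\le er\}.$$
Then $\bar w=z$ and $\overline{|w|}\le(1+2e)r<7R$. So $F$ is holomorphic near $\prod_c\Omega_c$. The direction $\ell p_i$ corresponds to $x_i=(1,\mathbf e_i)$, where $\mathbf e_i$ is a coordinate vector.

Let $f$ be holomorphic near $\Omega_c$ with $|f|\le1$ on $\Omega_c$. Write its homogeneous part of degree $q$ as $f_q=\sum_{j=0}^qz^{q-j}Q_j(v)$. Cauchy's estimate gives $|Q_j(v)|\le r^{-q}e^{-j}\|v\|_1^j$. By the polarization formula, the symmetric multilinear form of $Q_j$, evaluated at coordinate vectors, has modulus at most $(j^j/j!)r^{-q}e^{-j}\le r^{-q}$. The multilinear form of $z^{q-j}Q_j$ at vectors $x_i$ is an average of such values. Thus the multilinear form $\check f_q$ of $f_q$ satisfies
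$$|\check f_q(x_{i_1},\dots,x_{i_q})|\le(q+1)r^{-q}.$$

Consider an urn containing the vectors $x_i$, $i\in S_c$, and $\kappa-1$ zero vectors. Then $\mathcal L_cf_q$ is $\rho^q$ times the mean of $\check f_q$ over $q$ draws without replacement, and is zero if $q>N_c$. Drawing with replacement gives instead $f_q(y_c)$, where
$$y_c=\frac{\rho}{N_c}\sum_{i\in S_c}x_i\in\Omega_c.$$
A repeated draw has probability at most $q(q-1)/(2N_c)$, and $q(q-1)/N_c\geq1$ when $q>N_c$. Therefore
$$|\mathcal L_cf-f(y_c)|\le\frac1{N_c}\sum_q(q+1)q(q-1)(\rho/r)^q\le\frac{C}{\kappa-1}.$$

By the Hahn–Banach and Riesz theorems, $\mathcal L_c$ is represented by a complex measure on $\Omega_c$ within total variation $C/(\kappa-1)$ of $\delta_{y_c}$. Number the blocks of $J$ as $1,\dots,m$, and multiply the measures of the $D/\ell$ cells in block $b$. This gives a functional $\mathcal L_b=\delta_{y_b}+\epsilon_b$ with $\|\epsilon_b\|\le\varepsilon$. Here $\varepsilon\to0$ as $\kappa\to\infty$, uniformly in $J$, $n$ and the $p_i$. The point $y=(y_1,\dots,y_m)$ represents a nonnegative field, so $F(y)>0$.

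*Step 3: the errors do not accumulate.* Let $w_b$ now denote the coordinates in block $b$. Define
$$F_b(w_{\le b})=\frac{(\mathcal L_{b+1}\cdots\mathcal L_mF)(w_{\le b})}{F(w_{\le b},y_{>b})},\qquad
H_b(w_{\le b})=\frac{F(w_{\le b},y_{>b})}{F(w_{<b},y_{\ge b})}.$$
Then $F_m=1$ and $H_b(\cdot,y_b)=1$, so
$$F_{b-1}=F_b(\cdot,y_b)+\int H_bF_b\,d\epsilon_b. \tag{11}$$

Fix $\vartheta\in(\theta,1)$. Let $\operatorname{Lip}f$ be the least constant such that $|f(w)-f(w')|\le\vartheta^j\operatorname{Lip}f$ whenever $w$ and $w'$ agree in their last $j\ge0$ blocks. Only intervals containing $b$ contribute to $\log H_b$. Only those longer than $j$ are affected by changes before the last $j$ blocks. Hence (4) gives $\|H_b\|_\infty\le Q$ and $\operatorname{Lip}H_b\le Q$, where $Q$ depends only on $\vartheta$ and the constants in (4).

The numbers $t_b=F_b(y_{\le b})$ are real, because $F$ is real at real arguments and the $\mathcal L_c$ are real combinations of derivatives. Suppose that $t_b>0$ and $\operatorname{Lip}F_b\le t_b$, as holds for $b=m$. Then $\|F_b\|_\infty\le2t_b$, and (11) yields
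$$t_{b-1}\ge(1-2Q\varepsilon)t_b,\qquad\operatorname{Lip}F_{b-1}\le(\vartheta+3Q\varepsilon)t_b.$$
If $5Q\varepsilon\le1-\vartheta$, the two properties pass to $b-1$. We conclude that $(\bigotimes_c\mathcal L_c)F=t_0F(y)>0$. ∎

**Lemma 3.5.** *Suppose that $\rho\,\gamma_{dd}e^{1-a_d}>1$ for all $d$. For every sufficiently large $\beta$, the process $B_{\ell,\rho,\kappa}$ is a source of $HP(\mu,\Gamma\beta e^{-\beta t})$ once all $\mu_d$ are large enough.*

*Proof.* Expanding $-\kappa\log(1-\bar h_c/\rho)$ shows that $B_{\ell,\rho,\kappa}$ is a Poisson cluster process. Its clusters lie in single cells, with density $\kappa(n-1)!(\rho\ell)^{-n}$ at $t_1<\dots<t_n$. For the Hawkes process, summing over the parent of each event shows that a cluster consisting of type-$d$ events at these times has density
$$\mu_de^{-na_d}(\gamma_{dd}\beta)^{n-1}\prod_{j=2}^nA_j,\qquad A_j=\sum_{i<j}e^{-\beta(t_j-t_i)}.$$
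It suffices to show that this density is the larger one. The difference of the cluster measures then defines the complement.

Put $L=\beta\ell$, and suppose that $L>1$. Inside a cell, $(j-1)e^{-L}\le A_j\le j-1$. The recursion $A_j=(1+A_{j-1})e^{-\beta(t_j-t_{j-1})}$, with $A_1=0$, gives
$$\prod_{j=2}^n(1+1/A_j)=(1+A_n)e^{\beta(t_n-t_1)}\le ne^L.$$
Let $\varepsilon=L^{-2}$, $m=\lceil\varepsilon n\rceil$ and $L'=L+2\log L$, and take $n$ so large that $m<n$. The factors with $j\le m$ have product at least $m$. So the remaining factors have product at most $e^{L'}$.

By convexity of $\log(1+e^x)$, the geometric mean of $1/A_j$ over $j>m$ is at most
$$e^{L'/(n-m)}-1\le\frac{L'}{n-m}\,e^{L'/(n-m)}.$$
It follows that
$$\prod_{j=2}^nA_j\ge(m-1)!\,e^{-Lm-L'}\Big(\frac{n-m}{L'}\Big)^{n-m}.$$
Divide the right side by $(n-1)!$ and take the $n$-th root. By Stirling's formula, the limit as $n\to\infty$ is
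$$e\,(\varepsilon/e)^\varepsilon e^{-L\varepsilon}\big((1-\varepsilon)/L'\big)^{1-\varepsilon},$$
which equals $(1+o(1))\,e/L$ as $L\to\infty$.

Choose $\sigma<1$ with $\sigma\rho\gamma_{dd}e^{1-a_d}\ge1$ for all $d$. For each large $L$ there is thus $c_L>0$ such that
$$\prod_{j=2}^n A_j\ge c_L(n-1)!\,(\sigma e/L)^n$$
for all $n$ and all configurations in a cell. The finitely many small $n$ are covered by $A_j\ge e^{-L}$. The ratio of the two cluster densities is then at least $c_L\mu_d/(\kappa\gamma_{dd}\beta)$, which exceeds one for large $\mu_d$. ∎

### 3.3 The cost of the completion

The complement $Y$ is stationary and unique in law once the target is fixed, since its Laplace functional is a quotient of two shift-invariant ones. We do not claim that it is regular.

The cost in excitation is exactly $a_*$. For a one-dimensional source in class (H) with branching ratio $b$, the Borel law of the cluster size gives $R(X)=e^{b-1}/b$, so $a_*=b$. In class (F), $a_*=0$ only for Poisson processes. Indeed, $\zeta\mapsto G_X^T(1+\zeta(h-1))$ is entire of exponential type. If it has no zeros, its logarithm is linear in $\zeta$, and this gives the Poisson functional. Theorem 3.2 is thus a quantitative counterpart of Raikov's theorem.

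There is also a cost in exogenous intensity. Our proof uses compactness and gives no explicit value of $\mu_0$, so the complement may carry most of the events. The next example shows that it need not.

## 4 Examples

### 4.1 Validation on a solvable model

Let $X$ be the Poisson process with unit dead time: its intensity is $\nu>0$ if there was no event in $[t-1,t)$, and zero otherwise. This is the hard-rod gas, whose zero-free radius is classical (Groeneveld, 1962; Penrose, 1963). The decomposition below is a continuous-time instance of the inversion formula for heaps of pieces (Viennot, 1986). It checks Theorem 3.2 without using the three lemmas.

**Proposition 4.1.** *The process $X$ is a source of a Hawkes process if and only if $\nu e^\nu<1/e$, that is, $\nu<0.2784\ldots$. In that case the least branching ratio is attained, and it is the solution $a\in(0,1)$ of $ae^{-a}=\nu e^\nu$. Specifically,*
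$$HP(a,\ a1_{[0,1]})\ \overset{d}{=}\ X+Y,$$
*where $Y$ is independent of $X$ and consists of the even-sized clusters of this Hawkes process, arriving at twice their usual rate.*

*Proof.* Each event removes one unit of exposure time. With $z=\nu e^\nu$, we therefore have
$$Z(h)=\sum_nz^n\int_{t_{i+1}-t_i>1}\prod_ih(t_i)\,dt.$$
So $u(t)=Z(h1_{[t,\infty)})$ is the unique solution of
$$u'(t)=-z\,h(t)\,u(t+1),\qquad u=1\text{ to the right of the support of }h. \tag{12}$$

Take $h=-R$ on a long interval ending at zero. Then $v(s)=u(-s)$ solves $v'(s)=-Rz\,v(s-1)$. For $c>1/e$, every solution of $v'(s)=-cv(s-1)$ has arbitrarily large zeros (Győri and Ladas, 1991, Chapter 2). By (3), $R(X)\le\max\{1,1/(ez)\}$. Theorem 3.1 now shows that $z<1/e$ is necessary, and that no branching ratio below the stated $a$ is possible.

Conversely, let $ae^{-a}=z$ with $a<1$, and let $\Theta$ be the cluster measure of $HP(a,a1_{[0,1]})$. For $|h|\le1$ with bounded support, let $g(t)=\mathbb E\prod_{\mathcal C}(-h)$ for a cluster rooted at $t$. The branching property gives
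$$g(t)=-h(t)e^{-a}\exp\Big(a\int_t^{t+1}g\Big).$$
Hence $\exp(-a\int_t^\infty g)$ solves (12). It follows that $\log Z(h)=\int(-1)^{|\mathcal C|-1}\prod_{\mathcal C}h\,d\Theta$, that is,
$$\int\prod_{\mathcal C}h\,d\Theta=\log Z(h)+2\int_{|\mathcal C|\text{ even}}\prod_{\mathcal C}h\,d\Theta.$$
Subtract this identity at $1_J$ from the identity at $h1_J$, exponentiate, and let $J$ increase to the whole line. ∎

For small $\nu$, the refractory source carries a fraction $1-O(\nu)$ of the events of this self-exciting stream.

### 4.2 Applications to sparse users

The cold-start setting of Xu et al. (2018) concerns users with very few events. Such users satisfy our criterion whatever the form of their interactions. The proof is a one-dimensional version of the polymer criterion of Kotecký and Preiss (1986). Put
$$c_0=\max_{y>0}\frac{y}{2e^y-1}=0.2319\ldots$$

**Proposition 4.2.** *Every process in class (F) satisfies $R(X)\ge c_0/(\Lambda\tau)$.*

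*Proof.* Take $\tau=1$. We may assume that $\Lambda<c_0$. It suffices to show that $Z(h)\ne0$ when $|h|\le R$ and $1<R<c_0/\Lambda$. The proof of Theorem 3.2 uses only (3), so $X$ is then a source at every branching ratio $a<1$ with $e^{a-1}/a<c_0/\Lambda$, and Theorem 3.1 gives the bound.

Choose $y$ with $R\Lambda(2e^y-1)<y$. Let $h$ be supported in $[0,T-1)$ with $T$ an integer, and redefine it to be one from time $T$ on. Let $g(t)$ be the expected product of $h$ over the events of the process started at time $t$ with empty history. Then $g(0)$ is a positive multiple of $Z(h)$.

Construct this process by thinning a Poisson process of rate $\Lambda$. Consider the first maximal run of Poisson points with gaps at most one. Let $n$ be its size, and let $L$ be the time from its first point to one unit after its last point. At the end of that time the memory is empty. Conditioning on the run, we find that $u(t)=e^{-\Lambda t}g(t)$ is absolutely continuous and satisfies
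$$u'(t)=-\Lambda\,\mathbb E\big[\omega_te^{\Lambda L}u(t+L)\big],\qquad|\omega_t|\le R^n.$$
Here $\omega_t$ is the product of $h$ over the retained points of a run starting at $t$. Summing over $n$ gives
$$y':=\Lambda\,\mathbb E\big[R^ne^{(\Lambda+y)L}\big]=\frac{R\Lambda e^y}{1-R\Lambda(e^y-1)/y}<y.$$

The function $e^{-yt}|u(t)|$ is positive and nonincreasing on $[T,\infty)$. Let $t_0\ge0$ be the least point from which it is nonincreasing, so that $u(t_0)\neq0$. Suppose that $t_0>0$. For $t$ slightly below $t_0$, continuity gives $|u(t+L)|\le(y/y')e^{yL}|u(t)|$, and hence $|u'(t)|\le y|u(t)|$. This extends the monotonicity below $t_0$, a contradiction. So $t_0=0$ and $g(0)\ne0$. ∎

Thus $\Lambda\tau<0.2319$ guarantees that $X$ is a source. By Proposition 4.1, this threshold cannot be raised above $0.2785$.

**Corollary 4.3.** *Let $X^1,\dots,X^M$ be independent, each in class (H) or in class (F) with $\Lambda_m\tau_m<c_0$. Then $\sum_mX^m$ is a source of a Hawkes process with impact functions $a\beta e^{-\beta t}I$, whose $D$ coordinates are independent. If all the processes are in class (F), any $a<1$ with $ae^{1-a}>\max_m\Lambda_m\tau_m/c_0$ will do.*

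*Proof.* Every $R(X^m)$ exceeds one, by Theorem 3.1 or Proposition 4.2. Apply Theorem 3.2 with a common $a$ and $\beta$, and take the complements independent. The resulting Hawkes processes share their impact functions. Their sum is therefore Hawkes with the same impact functions and the summed exogenous intensities (Xu et al., 2018, Theorem 3.1). ∎

For instance, if $\Lambda_m\tau_m\le0.01$ for every user, then $a=0.017$ suffices for any finite number of users, with a suitable exogenous intensity. Interactions between items, whether excitatory or inhibitory, can therefore be cancelled exactly by independent background traffic. Attributing the infectivity matrix of a merged stream to a source needs an assumption about the other sources. Even a perfect Hawkes fit to the merged stream cannot supply it.

## 5 Conclusions and Future Work

We have characterized the regular point processes that can be independent sources of a Hawkes process. One number, the zero-free radius, decides whether a completion exists and gives the infimum of the branching ratio it requires. Exponential kernels without cross-excitation approach this infimum.

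Our necessary condition holds for all stationary processes, but we proved sufficiency only for classes (F) and (H). Sources with nonlinear infinite memory remain open. So do the least exogenous intensity needed for a given source, and the description of all sources of one fixed Hawkes process.
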